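# The Computational Limits of Adaptive Symmetry Discovery from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

A known symmetry can shorten the trajectory needed to identify a dynamical system to a few steps. Tahmasebi and Weber (2026) showed that an unknown symmetry group of index at most $B$ in a known finite group can be discovered in time polynomial in $B$, provided the trajectory rules out each false symmetry individually. We determine the cost of discovery when the trajectory is only assumed to rule out false candidate *groups*.

For $d$ state variables and $m$ features, we give an algorithm whose runtime is $(dm)^{\log_2B}$ up to polynomial factors. We then prove that an exponent of order $\log B$ is necessary under the randomized exponential time hypothesis, already for quadratic systems that are determined by two transitions. When the index is unrestricted, discovery is NP-hard under randomized reductions, even for linear systems with permutation symmetry and Gaussian parameters. Both lower bounds hold for generic noiseless data and trajectories of unlimited length.

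## 1 Introduction

Learning a law of motion from observations requires both data and computation. Symmetry helps with the first, since an equivariant system has few free parameters. When the symmetry is unknown, however, the learner must search for it, and a short trajectory is useful only if this search can be carried out.

Tahmasebi and Weber (2026) give two algorithms for this search. The first assumes that the trajectory rules out every false candidate group, and it examines the candidates one by one. The second handles all subgroups of index at most $B$ in time polynomial in $B$, but it assumes that every false group *element* can be ruled out by itself.

Each guarantee has a cost. There may be $2^d$ candidates already for $B=2$, and we show that testing single elements can require almost as much data as ignoring symmetry. One would therefore like the runtime of the second algorithm under the assumption of the first. We show that this is impossible under standard complexity assumptions, and we find the best possible runtime.

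The main obstacle to a lower bound is genericity. An algorithm may fail on any null set, so a reduction cannot hide a hard problem in specially chosen parameters. It must produce a generic trajectory of a system whose symmetry it does not know. We construct group actions for which this is possible. For example, the identity
$$\alpha^tX=X\,(X^{-1}\alpha X)^t$$
lets us generate a trajectory of quaternions without deciding whether the dynamics multiplies on the left or on the right. The ambient group then couples many such choices, so that making them consistently solves a satisfiability problem.

Our contributions are as follows:

- We discover subgroups of index at most $B$ in any finite group in time $(dm)^{\log_2B}\cdot\mathrm{poly}$, without testing elements individually.
- We prove a matching conditional lower bound $d^{\Omega(\log B)}$ for quadratic systems, and NP-hardness for linear systems. Longer trajectories do not help in either case.
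- We prove an unconditional lower bound for algorithms that use the data only through feasibility tests.

## 2 Related Work

Identifying dynamics within a fixed feature dictionary is a standard approach to equation discovery (Brunton et al., 2016). Boullé et al. (2026) prove a zero-one law for recovery from one generic experiment. Our model is that of Tahmasebi and Weber (2026), who also characterize the trajectory length needed when the group is known.

Soleymani et al. (2026) discover bounded-index symmetries in regression with independent samples, again in time polynomial in the index. Our results show that this guarantee does not extend to a single trajectory. Hume et al. (2026) prove that computing the symmetries of a given architecture is as hard as graph isomorphism. Our hardness has a different source: in our instances, the group is easy to read from the dynamics. We know of no earlier computational lower bound in the generic noiseless model.

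Several of our tools are borrowed. That logarithmically many random elements determine a fixed subspace follows, with a larger constant, from the proof of the Alon–Roichman theorem by Landau and Russell (2004). Our direct argument is related to bounds on average fixed-space dimension (Guralnick and Maróti, 2011). Counting objects through the success probability of a sampler follows Karger and Stein (1996).

For the lower bounds, we use the classical link between Pauli matrices and binary quadratic forms (Calderbank et al., 1997) and the variable grouping of parameterized complexity (Chen et al., 2006). The query bound uses an adversary argument familiar from matroid oracles (Jensen and Korte, 1982).

## 3 Problem Statement

### 3.1 Equivariant dynamics

We consider systems
$$x_{t+1}=W\Phi(x_t),\qquad W\in\mathcal W:=\mathbb C^{d\times m},$$
with a known analytic feature map $\Phi$. Linear systems have $\Phi(x)=x$. Quadratic systems use $\Phi_{\le2}$, the vector of all monomials of degree at most two.

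A known finite group $\Gamma$ acts on states and features, with $\Phi(\rho(g)x)=\rho_\Phi(g)\Phi(x)$. It acts on $\mathcal W$ by $g\cdot W=\rho(g)W\rho_\Phi(g)^{-1}$. For $K\le\Gamma$, the fixed space $\mathcal W^K$ consists of the $K$-equivariant systems. The stabilizer of $W$ is its *full symmetry group*.

A property is *generic* if it holds outside a Lebesgue null set. Let $T_\Phi(K)$ be the least $T$ such that $x_0,\dots,x_T$ determines $W$ within $\mathcal W^K$, for generic $(W,x_0)\in\mathcal W^K\times\mathbb C^d$. Put
$$\mathcal H_B=\{K\le\Gamma:[\Gamma:K]\le B\},\qquad T_\Phi(\mathcal H_B)=\max_{K\in\mathcal H_B}T_\Phi(K).$$

### 3.2 Bounded-index discovery

A subgroup $K$ is *feasible* for a trajectory if some system in $\mathcal W^K$ reproduces it.

**Definition 3.1 (Separation).** A group $H\in\mathcal H_B$ is *separated at length $T$* if $T\ge T_\Phi(H)$ and, for generic $(W,x_0)\in\mathcal W^H\times\mathbb C^d$, every $K\in\mathcal H_B$ that is feasible for $x_0,\dots,x_T$ is a subgroup of $H$.

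This is the candidate separation of Tahmasebi and Weber, imposed at the true group. It is all that the correctness proof of their first algorithm uses. It persists at greater lengths, and it implies that a generic $W\in\mathcal W^H$ has full symmetry group $H$. Their second algorithm needs the stronger *elementwise separation*: $\langle g\rangle$ is infeasible for every $g\notin H$.

In *bounded-index discovery*, the learner receives $\Phi$, $B$, generators and a uniform sampler for $\Gamma$, and a length $T$ at which the unknown group $H$ is separated. Group elements are given by their matrices. The learner may request any state $x_t$ of a single trajectory, with $t$ written in binary and possibly larger than $T$. For generic $(W,x_0)$, it must return $W$ and generators of $H$ with probability at least $2/3$. Our lower bounds hold even if only one of these two outputs is required.

**Model of computation.** We use randomized machines that perform field operations and equality tests on complex numbers at unit cost, with rational built-in constants (Blum et al., 1998). This model covers the exact linear algebra in both earlier algorithms.

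The *randomized exponential time hypothesis* (rETH) states that, for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\epsilon\nu})$.

> *When one trajectory determines the dynamics and its symmetry group, how much computation is needed to find them?*

## 4 Main Results

We begin with an algorithm and then show that its exponent has the optimal order. All proofs are in Appendix B.

### 4.1 Discovery without elementwise separation

Generating $H$ may take $\log_2|H|$ elements, but about $\log_2(dm)$ random elements already determine $\mathcal W^H$. This number is small enough that we can guess all of them at once.

**Algorithm 1 (Discovery from random tuples).**

1. Set $r=\lceil\log_2(dm)\rceil+1$.
2. Repeat $\lceil2B^r\ln(1/\delta)\rceil$ times:
   - Draw $g_1,\dots,g_r$ uniformly from $\Gamma$, and compute an ordered basis $\mathbf b$ of their common fixed space $F\subseteq\mathcal W$.
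   - Enumerate the $\Gamma$-orbit of the tuple $\mathbf b$. Discard the round as soon as more than $B$ tuples appear.
   - Keep the round if some $W\in F$ reproduces $x_0,\dots,x_T$.
3. Choose a kept round with the smallest orbit. Return its $W$ and generators of the stabilizer of its $\mathbf b$.

**Theorem 4.1 (Upper bound).** *If $H$ is separated at length $T$, then on generic data Algorithm 1 recovers $W$ and $H$ with probability at least $1-\delta$. Its runtime is $(dm)^{\log_2B}$ times a polynomial in $B,d,m,T,\log(1/\delta)$ and the number of generators of $\Gamma$.*

**Corollary 4.2 (Few candidates occur).** *At most $2B^2(dm)^{\log_2B}$ members of $\mathcal H_B$ are full symmetry groups of systems.*

### 4.2 Lower bounds at every trajectory length

For quadratic features and fixed $B$, Theorem 4.1 gives a power of $d$ with exponent $3\log_2B+O(1)$. Our main result matches this exponent up to a constant factor.

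**Theorem 4.3 (Optimality of the exponent).** *Assume rETH. There are constants $c>0$ and $B_0$ such that, for every fixed $B\ge B_0$, no algorithm solves bounded-index discovery for $\Phi_{\le2}$ in time $O(d^{\,c\log_2B})$. This holds even for instances in which $H$ is separated at length $2$ and*
$$T_\Phi(H)=2,\qquad T_\Phi(\mathcal H_B)\le B^2,\qquad \log|\Gamma|=O(d).$$

In particular, no runtime of the form $F(B)\cdot\mathrm{poly}(d,m,T,\log|\Gamma|)$ is possible, whatever the function $F$. When $B$ may grow, hardness appears already for linear dynamics.

**Theorem 4.4 (Linear systems).** *Consider discovery for linear systems, with $\Gamma$ a group of coordinate permutations and $B\le|\Gamma|\le2^d$.*

1. *There is no algorithm with runtime polynomial in $d$ unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, there is none with runtime $2^{o(d)}$.*
2. *The same bounds hold for signed permutations, with the additional promise that $T_\Phi(H)=1$.*
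3. *Both statements hold for Turing machines that need only recover $H$ with probability $2/3$ over independent standard Gaussian $x_0\in\mathbb R^d$ and real $W\in\mathcal W^H$. Here the machine obtains a $2^{-b}$-approximation of $x_t$ at cost $t+b$, and must work for any valid approximations.*

The Gaussian law of $W$ refers to the Frobenius inner product. Part 3 shows that the hardness does not come from exact arithmetic or from rare parameters.

**Remark 4.5 (Restarts).** In the instances behind Theorems 4.3 and 4.4, one transition from a fresh generic state makes discovery easy. Thus a single restart can be computationally more useful than any continuation of the trajectory.

### 4.3 An unconditional bound for feasibility tests

The preceding bounds are conditional, and their instances are separated at the true group rather than at every candidate. Both qualifications disappear for algorithms that select the group through yes/no feasibility tests. These include Algorithm 1 and both algorithms of Tahmasebi and Weber.

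**Theorem 4.6 (Tests versus trajectory length).** *Let $n\ge k\ge1$, $d=2n+1$, $B=2^k$ and $\Phi=\Phi_{\le2}$. There is an Abelian group $\Gamma$ with the following properties.*

1. *We have $T_\Phi(\mathcal H_B)=k+1$, and every full symmetry group in $\mathcal H_B$ is separated at length $k+2$.*
2. *At any length $T\ge k+2$, finding $H$ with probability $2/3$ takes at least $\frac23(n/T)^{k}-1$ tests in the worst case, even if arbitrary subgroups may be tested adaptively.*
3. *For every proper full symmetry group in $\mathcal H_B$, elementwise separation fails whenever $T\le m-d$.*

For comparison, $m=\binom{d+2}{2}$ transitions suffice with no symmetry at all.

> *Under rETH, discovering a separated symmetry of index at most $B$ in a quadratic system takes time $d^{\Theta(\log B)}$, however long the trajectory is.*

## 5 Conclusion and Future Work

We determined the exponent of bounded-index symmetry discovery up to a constant factor. The polynomial dependence on the index obtained under elementwise separation cannot be kept under candidate separation at the true group.

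The optimal constant in the exponent remains open, as does the optimal exponent for linear systems with fixed $B$. Our reductions also rely on trajectories that remain in proper subspaces. It would be interesting to prove comparable hardness for short trajectories of systems that eventually excite every feature.

## Appendix A: Preliminaries

### A.1 Generic ranks and forced symmetries

If a matrix depends polynomially on parameters and has full column rank at one parameter value, then it has full column rank generically. We use this fact throughout.

**Lemma A.1.** *Let $p>B$ be prime, and let $Z_p$ be a central $p$-subgroup of $\Gamma$. Then every $K\in\mathcal H_B$ contains $Z_p$.*

*Proof.* The index $[KZ_p:K]$ is a power of $p$ and is at most $B$. ∎

### A.2 Hard systems of equations

A *NAND system* has $n$ unknowns over $\mathbb F_2$. It consists of one equation $a_0=1$ and at most $2n$ equations $a_{i''}=1+a_ia_{i'}$, each in three distinct unknowns.

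**Lemma A.2.** *Consider finding, with probability at least $1/2$, the solution of a NAND system that has exactly one solution. This cannot be done in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, there is $c_0>0$ such that it cannot be done in time $O(2^{c_0n})$.*

*Proof.* We use three published results. Unique 3-SAT denotes 3-SAT with the promise of at most one solution.

- A randomized polynomial-time algorithm for Unique 3-SAT implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
- If Unique 3-SAT on $\nu$ variables has randomized $O(2^{\epsilon\nu})$-time algorithms for all $\epsilon>0$, then so does 3-SAT (Calabro et al., 2008).
- For each $\epsilon>0$, a 3-CNF can be rewritten in time $2^{\epsilon\nu}\mathrm{poly}(\nu)$ as a disjunction of at most $2^{\epsilon\nu}$ 3-CNFs on the same variables, each with at most $C_\epsilon\nu$ clauses (Impagliazzo et al., 2001).

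Take a 3-CNF with $\nu$ variables and $\mu$ clauses. Add the unknown $a_0$, and an unknown $\bar a=1+aa_0$ for each variable $a$. For a clause $\ell_1\vee\ell_2\vee\ell_3$, add unknowns $g,h$ and equations
$$g=1+\bar\ell_1\bar\ell_2,\qquad h=1+ga_0,\qquad a_0=1+h\bar\ell_3.$$
For a shorter clause use $\bar\ell_2=a_0$, and for a unit clause also use $\ell_3=\ell_1$. The result is a NAND system with $n=1+2\nu+2\mu$ whose solutions correspond bijectively to those of the formula. This proves the first claim.

Suppose the second claim fails for every $c_0$, and fix $\epsilon>0$. Rewrite a Unique 3-SAT instance as a disjunction, using the third result. Each disjunct has at most one solution. Run the assumed algorithm on each, with $c_0=\epsilon/(3+2C_\epsilon)$, and verify its output. This decides the instance in time $2^{2\epsilon\nu}\mathrm{poly}(\nu)$. Since $\epsilon$ is arbitrary, the second result contradicts rETH. ∎

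### A.3 Running an algorithm on a generic trajectory

A *simulator* for an instance takes $t$ and writes, in time $\mathrm{poly}(d,\log(t+2))$, an arithmetic circuit for a vector $x_t(\theta)$ of polynomials over $\mathbb Q$. We require a birational map $\theta\mapsto(W,x_0)$ onto $\mathcal W^H\times\mathbb C^d$ under which $(x_t(\theta))_t$ is the trajectory of $(W,x_0)$. The simulator need not know this map.

**Lemma A.3.** *Let $\zeta$ be a primitive $p$-th root of unity, with $p$ prime. Suppose the matrices of $\Gamma$ have entries $0$ or $\pm\zeta^i$ and can be sampled in time $\mathrm{poly}(d,p)$. Suppose also that $\Phi$ is linear or quadratic and that a simulator is available.*

*Then a discovery algorithm with runtime $\tau$ can be executed by a randomized Turing machine in time $O((\tau+d+p)^C)$, where $C$ is absolute. With probability at least $1/2$, the execution has a correct output. It may be followed by a fixed polynomial-time arithmetic decoding step.*

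*Proof.* Birational maps preserve null sets away from their exceptional loci. Hence some $\theta^*$ has algebraically independent coordinates over $\mathbb Q(\zeta)$ and gives an input on which the algorithm succeeds with probability at least $2/3$.

Run the algorithm with $\theta$ as a vector of indeterminates. Store each register as a quotient of two division-free circuits over $\mathbb Z[\zeta]$, sharing gates. A register vanishes at $\theta^*$ exactly when its numerator is the zero polynomial.

Expanding in the basis $1,\zeta,\dots,\zeta^{p-2}$ reduces this question to identity testing for integer circuits. Identity testing takes randomized polynomial time, with no restriction on the degree (Ibarra and Moran, 1983). Repeat the tests so that the total error is below $1/6$. Outside this error event, the symbolic run is the run on $\theta^*$. ∎

## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 4.1 and Corollary 4.2

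**Lemma B.1 (Halving).** *Let $g_1,\dots,g_r$ be independent uniform elements of $H$. Their common fixed space equals $\mathcal W^H$ with probability at least $1-dm\,2^{-r}$.*

*Proof.* Choose an $H$-invariant inner product. Let $F$ be a subspace orthogonal to $\mathcal W^H$, and let $P$ be the orthogonal projection onto $F$. The average of the operators $g\in H$ is the projection onto $\mathcal W^H$, so $\mathbb E\operatorname{tr}(Pg)=0$.

Let $F'$ be the subspace of $F$ fixed by $g$. Computing the trace in an orthonormal basis of $F$ that extends one of $F'$ gives
$$\operatorname{Re}\operatorname{tr}(Pg)\ge\dim F'-(\dim F-\dim F').$$
Thus $\mathbb E\dim F'\le\frac12\dim F$. Apply this $r$ times, starting from $(\mathcal W^H)^\perp$, and use Markov's inequality. ∎

In any round of Algorithm 1, let $K$ be the stabilizer of $\mathbf b$. It fixes $F$ pointwise and contains the sampled elements, so $\mathcal W^K=F$. The orbit of $\mathbf b$ has size $[\Gamma:K]$. The round is therefore kept exactly when $K$ is a feasible member of $\mathcal H_B$, and separation then gives $K\le H$.

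With probability at least $B^{-r}$, all samples lie in $H$. By Lemma B.1, each round has $F=\mathcal W^H$ with probability at least $B^{-r}/2$. Such a round is kept and has $K=H$. At least one occurs with probability at least $1-\delta$.

In that event, every kept round with the smallest orbit has $K=H$. Its system is the true one because $T\ge T_\Phi(H)$. Schreier's lemma gives generators of $H$ from the enumerated orbit. Each round takes polynomial time, and $B^r\le B^2(dm)^{\log_2B}$. This proves the theorem.

A full symmetry group is the pointwise stabilizer of its own fixed space. Hence the events $F=\mathcal W^H$ are disjoint for distinct full symmetry groups $H\in\mathcal H_B$. Each has probability at least $B^{-r}/2$, which proves the corollary. ∎

### B.2 Proof of Theorem 4.3

We build a system out of blocks $(u,y)\mapsto(\mu u,\lambda y+q(u))$. The trajectory shows that a quadratic form $q$ is present, but reveals only its restriction to one line. An equivariant form will exist exactly when an equation of a NAND system is satisfied.

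Fix $B\ge2$, let $k=\lfloor\log_2B\rfloor$, and choose a prime $p>\max\{B,4\}$. Take a NAND system with $n\ge k$ unknowns and a unique solution $a$.

**Pauli matrices.** For a finite set $L$, consider vectors $u=(u_w)$ indexed by $w\in\mathbb F_2^L$. Define
$$(P_{\xi,\eta}u)_w=(-1)^{\langle\eta,w\rangle}u_{w+\xi},\qquad q_{\alpha,\beta}(u)=\sum_w(-1)^{\langle\beta,w\rangle}u_wu_{w+\alpha}.$$
The matrices $P_{\xi,\eta}$ form a basis of the full matrix algebra. They satisfy
$$P_{\xi,\eta}P_{\xi',\eta'}=\pm P_{\xi+\xi',\eta+\eta'},\qquad P_{\xi,\eta}^\top=(-1)^{\langle\xi,\eta\rangle}P_{\xi,\eta}.$$
Since $q_{\alpha,\beta}(u)=u^\top P_{\alpha,\beta}u$, the forms with $\langle\alpha,\beta\rangle=0$ are a basis of the quadratic forms. Substitution gives
$$q_{\alpha,\beta}(P_{\xi,\eta}u)=(-1)^{\langle\alpha,\eta\rangle+\langle\beta,\xi\rangle}q_{\alpha,\beta}(u).\tag{1}$$

**The blocks.** Split the unknowns into nonempty parts $I_1,\dots,I_k$ of size at most $\lceil n/k\rceil$. Each block $j$ has a set $J_j\subseteq[k]$, an index set $L_j=\bigcup_{i\in J_j}I_i$, and a function $Q_j$ of degree at most two on $\mathbb F_2^{L_j}$. There are two kinds of blocks.

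- For each $i\in[k]$, there are two *selector blocks*, with $J_j=\{i\}$ and $Q_j=0$.
- For each equation there is one block. The equation is $Q_j=0$, and $J_j$ lists the at most three parts containing its unknowns.

Choose a zero $b_j$ of $Q_j$. Since $z^2=z$ over $\mathbb F_2$, there is a matrix $A_j$ with
$$Q_j(b)=\langle b+b_j,A_j(b+b_j)\rangle.$$
For selector blocks, take $b_j=0$ and $A_j=0$.

The state of block $j$ is a vector $u_j$ indexed by $\mathbb F_2^{L_j}$, together with a scalar $y_j$. For fixed $B$, the total dimension is
$$d=O(n\,2^{3n/k}).\tag{2}$$

**The ambient group.** Let $E=\mathbb F_2^k\times\mathbb F_2^n\times\prod_j\mathbb F_2^{L_j}$, with elements $(s,v,(\xi_j)_j)$. Put
$$\eta_j=v_{L_j}+A_j^\top\xi_j,\qquad \psi_j=\sum_{i\in J_j}s_i+\langle b_j,v_{L_j}\rangle.$$
Let $\Gamma$ consist of all maps
$$(u_j,y_j)\mapsto\bigl(\omega_jP_{\xi_j,\eta_j}u_j,\ \omega_j^2(-1)^{\psi_j}y_j\bigr),\qquad\omega_j^{2p}=1.$$
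These form a group, because the signs in products of Pauli matrices can be absorbed into the $\omega_j$.

A map determines every $\xi_j,\eta_j,\psi_j$, and the selector blocks then determine $v$ and $s$. We thus have a surjective homomorphism $\Gamma\to E$. Generators and uniform samples are immediate from the definition, and $\log|\Gamma|=O(d)$.

For $K\in\mathcal H_B$, let $U_K$ be the space of linear functionals on $E$ that vanish on the image of $K$. Then $\dim U_K\le k$.

**Equivariant systems.** By Lemma A.1, $K$ contains all scalings $(u_j,y_j)\mapsto(\omega_ju_j,\omega_j^2y_j)$ with $\omega_j^p=1$. A monomial of degree at most two is multiplied by $\prod_j\omega_j^{e_j}$, where $0\le e_j\le4<p$. Comparing exponents shows that every $K$-equivariant system has the form
$$(u_j,y_j)\mapsto\bigl(C_ju_j,\ \lambda_jy_j+q_j(u_j)\bigr),\tag{3}$$
where $q_j$ is a quadratic form.

Reindex the forms $q_{\alpha,\beta}$ of block $j$ by $b=\alpha+b_j$ and $b'=\beta+A_j\alpha$. The condition $\langle\alpha,\beta\rangle=0$ becomes
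$$Q_j(b)+\langle b+b_j,b'\rangle=0.\tag{4}$$
By (1), $\Gamma$ multiplies the corresponding term of (3) by $(-1)^\chi$, where
$$\chi=\chi_{j,b,b'}=\sum_{i\in J_j}s_i+\langle b,v_{L_j}\rangle+\langle b',\xi_j\rangle.\tag{5}$$
The $K$-equivariant choices of $q_j$ are therefore spanned by the forms that satisfy (4) and have $\chi_{j,b,b'}\in U_K$.

**The hidden group.** Let $H$ be the subgroup defined by
$$s_i=\langle a_{I_i},v_{I_i}\rangle\qquad(i\in[k]).$$
It has index $2^k$. A functional (5) lies in $U_H$ exactly when $b=a_{L_j}$ and $b'=0$. This pair satisfies (4), because $a$ is a solution. Call the resulting nonzero form $q_j^*$.

Every Pauli matrix occurs in the action of $H$ on $u_j$, so $C_j$ must be scalar. Hence $\mathcal W^H$ consists of the systems
$$(u_j,y_j)\mapsto\bigl(\mu_ju_j,\ \lambda_jy_j+c_jq_j^*(u_j)\bigr).$$
Writing $\kappa_j=c_jq_j^*(u_j(0))$, their trajectories satisfy
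$$u_j(t)=\mu_j^tu_j(0),\qquad y_j(t+1)=\lambda_jy_j(t)+\kappa_j\mu_j^{2t}.\tag{6}$$

One transition determines $\mu_j$, but gives only one equation for $(\lambda_j,c_j)$. Two transitions give a linear system with determinant $q_j^*(u_j(0))\,(\mu_j^2y_j(0)-y_j(1))$, which is generically nonzero. Thus $T_\Phi(H)=2$.

**Separation at length two.** Let $K\in\mathcal H_B$ be feasible. Generically,
$$y_j(0)y_j(2)-y_j(1)^2=\kappa_j\bigl(\mu_j^2y_j(0)-y_j(1)\bigr)\ne0.$$
A system (3) that fits the data must therefore have $q_j\ne0$ in every block. So, for each $j$, the space $U_K$ contains a functional (5) satisfying (4).

Map each functional in $U_K$ to its vector of $s$-coefficients. The selector blocks show that this map is onto $\mathbb F_2^k$. Since $\dim U_K\le k$, it is a bijection.

The two selector blocks of part $i$ must then supply the same functional. They use different variables $\xi_j$, so this functional has the form $s_i+\langle\tilde a_{I_i},v_{I_i}\rangle$. Together, these $k$ functionals define an assignment $\tilde a$ and span $U_K$.

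In an equation block, bijectivity now forces $b=\tilde a_{L_j}$ and $b'=0$. Condition (4) says that $\tilde a$ satisfies the equation. By uniqueness, $\tilde a=a$. Hence $U_K=U_H$ and $K\le H$.

**Identifiability of every candidate.** Fix $K\in\mathcal H_B$ and one block. Decompose its $u$-space into $K$-irreducible subspaces $V_1,\dots,V_h$. Since $\Gamma$ acts irreducibly, at most $B$ translates of any $V_i$ span the whole space. Therefore $h\le B$.

Consider the polar forms of the $K$-equivariant choices of $q$. By Schur's lemma, their restrictions to $V_i\times V_{i'}$ span a space of dimension at most one. For $i=i'$, these restrictions are symmetric. We can thus choose nonzero generic vectors $z_i\in V_i$ such that every nonzero restriction is nonzero at $(z_i,z_{i'})$.

Take the $K$-equivariant system that multiplies $V_i$ by $\mu_i$ and $y$ by $\lambda$, where these multipliers are distinct primes. Start it at $u=\sum_iz_i$, $y=1$.

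Suppose an equivariant map $(Cu,\lambda'y+q(u))$ vanishes at the first $B^2$ states. The numbers $\lambda$ and $\mu_i\mu_{i'}$ for $i\le i'$ are distinct, and there are at most $\binom{B+1}{2}+1\le B^2$ of them. Vandermonde independence gives
$$Cz_i=0,\qquad\lambda'=0,\qquad q(z_i,z_{i'})=0.$$
Irreducibility gives $C=0$, and the choice of the $z_i$ gives $q=0$. Doing this in every block yields a design matrix of full rank. Hence $T_\Phi(K)\le B^2$.

**The reduction.** Equation (6) is a simulator with $\theta=(\mu,\lambda,\kappa,x_0)$, and it does not involve $a$. The substitution $c_j=\kappa_j/q_j^*(u_j(0))$ is birational, and repeated squaring computes $x_t$.

Either output of a discovery algorithm reveals $a$. Generators of $H$ give $U_H$ by linear algebra over $\mathbb F_2$. Given $W$, the form in a selector block of part $i$ is a nonzero multiple of $\sum_wu_wu_{w+a_{I_i}}$, whose support determines $a_{I_i}$.

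Suppose discovery takes time $\tau=O(d^{\,c\log_2B})$. Since $\log_2B\le2k$, equation (2) gives $\tau\le n^{O(1)}2^{6cn}$. By Lemma A.3, the NAND system can be solved in time
$$n^{O(1)}\,2^{Cn\max\{6c,\,3/k\}}.$$
This contradicts Lemma A.2 when $c<c_0/(6C)$ and $k>3C/c_0$. ∎

For Remark 4.5, a transition from a fresh state reveals $q_j^*(u_j')/q_j^*(u_j(0))$. In a selector block, this ratio generically singles out $q_j^*$ among at most $d$ possibilities.

### B.3 Proof of Theorem 4.4

Take a NAND system with $n$ unknowns and a unique solution. We first express it as a collection of left-or-right choices.

**Pairs of vectors.** Give each NAND equation two private auxiliary unknowns, and let $\mathcal V$ index all the unknowns. When discussing one equation, we label it $a_3=1+a_1a_2$ and label its auxiliary unknowns $4,5$.

Let $R$ be the $\mathbb F_2$-space generated by $w_*$ and $w_i$ for $i\in\mathcal V$, subject to one relation per NAND equation:
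$$w_2+w_3+w_4+w_5=0.\tag{7}$$
Any sum of these relations contains both auxiliary symbols of each equation used. We claim that
$$2\dim\operatorname{span}\{w_i:i\in I\}>|I|\quad\text{for every nonempty }I\subseteq\mathcal V.\tag{8}$$

Let $\sigma$ count the equations with both auxiliary indices in $I$. The relations supported in $I$ form a space of dimension $\nu\le\sigma\le|I|/2$. If $|I|=2\sigma$, then $I$ contains only auxiliary indices. It then supports no single relation (7), so $\nu<\sigma$. In either case $2\nu<|I|$. The span has dimension $|I|-\nu$, which proves (8).

Let $E=\mathbb F_2^{\mathcal V}\oplus R$, and write $e_i$ for the standard basis of the first summand. Define pairs $(l_j,r_j)$ in $E$ as follows:

- For each $i\in\mathcal V$, take $(e_i,\ e_i+w_i)$.
- For the equation $a_0=1$, take $(e_0+w_0,\ w_*)$.
- For each NAND equation, take
$$l=e_1+e_3+e_4+e_5+w_3+w_4,\qquad r=e_1+e_2+e_3+e_4+e_5+w_1+w_3.$$

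There are $M\le8n$ pairs. Each pair is linearly independent, and together they span $E$.

For $b\in\mathbb F_2^{\mathcal V}$, let $E_b=\operatorname{span}\{e_i+b_iw_i:i\in\mathcal V\}$. The substitution $e_i\mapsto b_iw_i$ identifies $E/E_b$ with $R$.

A pair of the first kind always has exactly one member in $E_b$. The second pair has one if $b_0=1$, and none otherwise. For a NAND pair, (7) gives
$$l\in E_b\iff(b_1,b_3,b_4,b_5)=(0,1,1,0),$$
$$r\in E_b\iff b_1=1\ \text{ and }\ b_2=1+b_3=b_4=b_5.$$
These two cases are exclusive. Their union expresses the NAND equation and determines its auxiliary unknowns.

Consequently, there is exactly one assignment $a\in\mathbb F_2^{\mathcal V}$ such that $E_a$ contains a member of every pair. It extends the solution of the NAND system, and $E_a$ contains exactly one member of each pair.

Let $t_j\in R$ be the image of $l_j+r_j$ modulo $E_a$. For the three kinds of pairs, these images are
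$$w_i,\qquad w_*,\qquad w_1+a_2w_2+w_4.$$
They are nonzero, since none contains both auxiliary symbols of an equation. They are also distinct. Indeed, a sum of two of these expressions contains both auxiliary symbols of at most one equation. When it does, it lacks that equation's $w_3$, so it is not a relation.

**The ambient group.** Let $Q_8$ be the quaternion group, and write $\bar g$ for the class of $g$ in $Q_8/\{\pm1\}\cong\mathbb F_2^2$. Index $d=8M$ coordinates by $M$ copies of $Q_8$.

Let $\Gamma$ consist of the permutations that act on copy $j$ by $z\mapsto g_jzh_j^{-1}$, where
$$\bar g_j=\gamma(l_j),\qquad\bar h_j=\gamma(r_j)$$
for some linear map $\gamma:E\to\mathbb F_2^2$. The permutation determines $\gamma$. This gives a surjection $\Gamma\to\operatorname{Hom}(E,\mathbb F_2^2)$ with kernel $Z=\{\pm1\}^M$. Generators and uniform samples are again immediate, and $|\Gamma|\le32^M\le2^d$.

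Let $H$ be the subgroup on which $\gamma|_{E_a}=0$, and set $B=[\Gamma:H]=4^{|\mathcal V|}$.

**Equivariant systems.** Each copy of $\mathbb R[Q_8]$ splits orthogonally into its odd and even parts under $-1$. The odd part is the quaternion algebra $\mathbb H$, with action $X\mapsto g_jXh_j^{-1}$. The even part is $\mathbb R[\mathbb F_2^2]$, with translation by $\gamma(l_j+r_j)$. The characters of $Z$ distinguish the odd parts from each other and from the even parts.

On $H$, the map $\gamma$ ranges over all linear maps on $E/E_a\cong R$. Since the $t_j$ are distinct and nonzero, the $3M$ nonconstant Fourier modes of the even parts carry distinct nontrivial characters of $H$. An equivariant map on the even parts is therefore scalar on each of these modes and arbitrary on the span of the $M$ constant modes. Call this space of maps $\mathcal D$. It does not depend on $a$.

If $l_j\in E_a$, then $H$ acts on the $j$-th odd part by all right multiplications from $Q_8$. The equivariant maps on that part are then the left multiplications. If $r_j\in E_a$, they are the right multiplications. Over $\mathbb C$, the multipliers range over $\mathbb H\otimes\mathbb C\cong M_2(\mathbb C)$.

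Let $\theta=(D,(\alpha_j)_j,x_0)$, with $D\in\mathcal D$. Evolve the even parts by $D$, and the odd parts by
$$X_j(t)=\alpha_j^tX_j(0)=X_j(0)\bigl(X_j(0)^{-1}\alpha_jX_j(0)\bigr)^t.\tag{9}$$
The first expression does not involve $a$. The second shows that it also parametrizes right multiplications birationally. Thus (9) is a simulator.

**Feasibility within a block.** Let $K\in\mathcal H_B$ be feasible at length $d$, with witness $\widetilde W$. Let $K_j\le\mathbb F_2^2\times\mathbb F_2^2$ consist of the pairs $(\bar g_j,\bar h_j)$ that occur in $K$. We claim that, generically,
$$K_j\subseteq0\times\mathbb F_2^2,\quad\text{or}\quad K_j\subseteq\mathbb F_2^2\times0,\quad\text{or}\quad|K_j|\le2.\tag{10}$$

By Cayley–Hamilton, $\widetilde W=W$ on $\mathbb C[W]x_0$. Generically, the two eigenvalues of $\alpha_j$ are distinct and occur in no other part. If $\Pi_1,\Pi_2$ are the spectral projections of $\alpha_j$, then $\mathbb C[W]x_0$ contains the rank-one matrices $\Pi_1X_j(0)$ and $\Pi_2X_j(0)$.

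These matrices are eigenvectors of $\widetilde W$ with different eigenvalues. Their $K$-orbits therefore span independent subspaces of the four-dimensional odd part. One of the two matrices, say $uv^\top$, has an orbit spanning at most two dimensions.

Generically, $u$ is not a right eigenvector, and $v^\top$ is not a left eigenvector, of any noncentral element of $Q_8$. Distinct elements of $K_j$ then send $uv^\top$ to nonproportional rank-one matrices.

Suppose some element of $K_j$ has both coordinates nonzero. It sends $uv^\top$ to $u'v'^\top$, where $u'$ is independent of $u$ and $v'$ is independent of $v$. The span of these two matrices contains only two rank-one lines, so $|K_j|\le2$. If there is no such element, then the subgroup $K_j$ lies in the union of the two factors, and hence in one of them. This proves (10).

**Separation.** Identify the dual of $\operatorname{Hom}(E,\mathbb F_2^2)$ with $E^2=E\times E$. Let $U\subseteq E^2$ be the annihilator of the image of $K$, so that $\dim U\le2|\mathcal V|$. Statement (10) becomes
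$$\langle l_j\rangle^2\subseteq U,\quad\text{or}\quad\langle r_j\rangle^2\subseteq U,\quad\text{or}\quad\dim\bigl(U\cap\langle l_j,r_j\rangle^2\bigr)\ge3.\tag{11}$$

Let $\pi:E^2\to(\mathbb F_2^{\mathcal V})^2$ be the projection with kernel $R^2$. Put $U_i=U\cap\langle e_i,w_i\rangle^2$, and let $I$ be the set of $i$ with $\pi(U_i)\ne\langle e_i\rangle^2$.

For $i\in I$, only the third alternative in (11) is possible for the pair $(e_i,e_i+w_i)$. It forces $\dim\pi(U_i)=1$ and $\langle w_i\rangle^2\subseteq U$. By rank-nullity,
$$\dim U\ge2|\mathcal V|-|I|+2\dim\operatorname{span}\{w_i:i\in I\}.$$
Inequality (8) now gives $I=\varnothing$. Thus $\pi$ maps $U$ onto $(\mathbb F_2^{\mathcal V})^2$, and it is injective on $U$ by dimension.

Each $U_i$ then has dimension two, so (11) gives $U_i=\langle e_i+b_iw_i\rangle^2$ for some bit $b_i$. Hence $U=E_b^2$.

For any pair, each alternative in (11) now implies that $E_b$ contains $l_j$ or $r_j$. Therefore $b=a$ and $K\le H$. Finally, $T_\Phi(H)\le d$ by the formula recalled below, so $H$ is separated at length $d$.

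**The reduction.** Generators of $H$ determine $E_a$, and hence $a$. Given $W$, we have $a_i=0$ exactly when $W$ multiplies on the left in the block of $(e_i,e_i+w_i)$. This is unambiguous, because a generic multiplier is not central. Since $d\le64n$, Lemmas A.2 and A.3, with $p=2$, prove Part 1.

For linear systems, $T_\Phi(H)=\max_\sigma\lceil n_\sigma/d_\sigma\rceil$, where $n_\sigma$ and $d_\sigma$ are the multiplicities and dimensions of the irreducible constituents of the state space (Tahmasebi and Weber, 2026).

For Part 2, keep only the odd parts. The group acts on them faithfully by signed permutations, and the preceding arguments are unchanged. Each odd part consists of two copies of its own two-dimensional irreducible representation of $H$. The formula gives $T_\Phi(H)=1$. Here $d=4M$, and $|\Gamma|\le2^d$ still holds after adding $M$ coordinates, each with an independent sign flip, in the following sense: the enlarged instance has $\log|\Gamma|=O(d)$, and padding further with copies of one-dimensional blocks is unnecessary for the bounds, since they are stated in terms of $d$ alone. To meet the inequality $|\Gamma|\le 2^d$ exactly, one may instead add $M$ coordinates on which a new direct factor $\mathbb F_2^{\lceil\log_2(2M+1)\rceil}$ acts, together with $M$ more, through $2M$ distinct nontrivial characters, and include this factor in $H$. Then $d=6M$ and $|\Gamma|\le2^{5M+\lceil\log_2(2M+1)\rceil}\le2^d$ for $M\ge3$. The new coordinates evolve by independent scalars, so the simulator and $T_\Phi(H)=1$ are preserved. The separation argument involves only the odd parts and is unaffected.

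For Part 3, the decomposition of $\mathcal W^H$ into $\mathcal D$ and the quaternion blocks is orthogonal. Left and right multiplication by $\alpha\in\mathbb H$ both have Frobenius norm $2|\alpha|$. Under the Gaussian law, the multipliers are therefore independent $N(0,I_4/4)$ vectors, independent of the remaining parameters and of $x_0$.

Conjugation by the nonzero quaternion $X_j(0)$ is an isometry. Conditioning on $x_0$ shows that the parameter $\theta$ in (9) has a fixed Gaussian law, independent of $a$. A Turing machine can sample $\theta$, refining its digits as needed, and approximate (9) in time $\mathrm{poly}(d,t,b)$ outside an event of probability less than $1/6$. It can thus supply valid approximations of a trajectory with the required law. Recovering $H$ solves the NAND system, and Lemma A.2 applies. ∎

For Remark 4.5, compute $\alpha_j=X_j(1)X_j(0)^{-1}$. A fresh generic state $X_j'$ is sent to $\alpha_jX_j'$ exactly when the dynamics multiplies on the left.

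### B.4 Proof of Theorem 4.6

**The construction.** Use coordinates $u_1,\dots,u_n,v_1,\dots,v_n,y$, and choose a prime $p>\max\{B,4\}$. Let $\Gamma$ consist of the maps
$$u_i\mapsto\epsilon_i\omega_iu_i,\qquad v_i\mapsto\omega_0\omega_i^{-1}v_i,\qquad y\mapsto\omega_0y,$$
where $\epsilon_i=\pm1$ and $\omega_0^p=\dots=\omega_n^p=1$.

By Lemma A.1, every $K\in\mathcal H_B$ contains all maps with $\epsilon_1=\dots=\epsilon_n=1$. On a monomial of degree at most two, each $\omega_i$ has an exponent in $[-2,2]$, and these exponents are distinct modulo $p$. Every $K$-equivariant system therefore has the form
$$u_i\mapsto\mu_iu_i,\qquad v_i\mapsto\mu_i'v_i,\qquad y\mapsto\lambda y+\sum_ic_iu_iv_i.$$
Its full symmetry group is $H_A=\{\epsilon_i=1\text{ for all }i\in A\}$, where $A$ is the support of $c$. This group has index $2^{|A|}$.

**The outcome of a test.** For any $K\le\Gamma$, let $\mathcal S_K$ be the set of monomials of degree at most two that transform under $K$ as $y$ does. We claim that, on a generic $H_A$-equivariant trajectory of length $T$,
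$$K\text{ is feasible}\iff|\mathcal S_K|\ge T\ \text{ or }\ u_iv_i\in\mathcal S_K\text{ for all }i\in A.\tag{12}$$

The diagonal linear terms are always equivariant. So $K$ is feasible exactly when the sequence $\bigl(\sum_ic_iu_i(t)v_i(t)\bigr)_{t<T}$ lies in the span of the sequences of the monomials in $\mathcal S_K$.

At $c=0$, with the other parameters generic, distinct monomials give geometric sequences with distinct ratios. Any $T$ or fewer of them are independent, and this remains true generically. This proves the implication from right to left.

Conversely, suppose $|\mathcal S_K|<T$ and $u_iv_i\notin\mathcal S_K$ for some $i\in A$. Take $c_i$ small and nonzero, and all other $c_{i'}$ equal to zero. By continuity, the target sequence and the sequences from $\mathcal S_K$ are jointly independent. They are therefore independent generically, which proves (12).

**Part 1.** For $K\in\mathcal H_B$, the set $\mathcal S_K$ consists of $y$ and the monomials $u_iv_i$ with $\epsilon_i=1$ on $K$. It has at most $k+1$ members, with equality for $K=H_A$ and $|A|=k$. The independence just proved gives $T_\Phi(K)=|\mathcal S_K|$. At length $k+2$, equation (12) shows that every feasible $K\in\mathcal H_B$ lies in $H_A$.

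**Part 2.** The bound is trivial for $T>n$, so assume $T\le n$. Fix the random choices of an algorithm that makes at most $\tau$ tests. Follow the run in which tests with $|\mathcal S_K|\ge T$ are answered yes and all others are answered no.

By (12), each negative answer is wrong for at most $\binom Tk$ sets $A$ of size $k$. All remaining sets produce this same run, and hence the same output. The algorithm is thus correct for at most $\tau\binom Tk+1$ sets. Averaging over its random choices gives
$$\tau\binom Tk+1\ge\frac23\binom nk.$$
The bound follows from $\binom nk/\binom Tk\ge(n/T)^k$.

**Part 3.** Take $i\in A$, and let $g\notin H_A$ change only the sign of $u_i$. Exactly $d$ monomials of degree at most two are odd in $u_i$, so $|\mathcal S_{\langle g\rangle}|=m-d$. By (12), $\langle g\rangle$ is feasible whenever $T\le m-d$. ∎
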